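# Selecting Minimax-Optimal Decisions via Feature Weights in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a nonlinear outcome can be predicted, and an action prescribed, when only the relevance of each individual feature is controlled. Let $\beta_j$ be the mean absolute slope of the regression function along the $j$-th of $p$ independent features. We show that (i) the optimal prediction error and regret from $N$ samples are given by the solution $\varepsilon$ of $\prod_j(1+\beta_j/\varepsilon)=N\varepsilon^2$, up to absolute constants and logarithmic factors in the sample size, and (ii) a fraction $\eta$ of arbitrary outliers adds $\Theta(\eta)$. The main tool is a subadditivity theorem for the logarithm of description length on product spaces. It implies that functions of total influence $B$ have metric entropy $\exp(O(B/\varepsilon))$ up to logarithmic factors, which is the order predicted by the Fourier entropy-influence conjecture. It also settles the minimax rate of monotone regression with total influence $B$, which is $B/\log N$. By contrast, feature-weighted nearest neighbors can require a sample size doubly exponential in $B$.

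## 1 Introduction

A decision maker observes a feature vector $\mathbf x\in\mathbb R^p$ and chooses one of $M$ actions so as to minimize an outcome $y$. The mean outcome under each action is an unknown nonlinear function of $\mathbf x$, to be learned from records that may contain outliers. For large $p$ this requires information on which features matter. Chen and Paschalidis [1] supply it through a vector of weights. They fit a robust linear regression, scale each feature by its coefficient, and average over the *K-Nearest Neighbors (K-NN)* in the scaled metric. Their error bound grows with $p$, and they leave open which weights are best [1, Remark 2.2].

Behind this lies a more basic question. A weight describes one feature at a time, whereas a nonlinear response can contain interactions of every order. How good a decision do the weights alone guarantee?

We answer this question in every dimension. Cut the $j$-th axis into intervals of length $\varepsilon/\beta_j$, as the weighted metric suggests, and count $\prod_j(1+\beta_j/\varepsilon)$ cells. The optimal error is the value of $\varepsilon$ at which each cell receives $1/\varepsilon^2$ samples. Local averaging does not explain this formula, since its usual bias bound is $\sum_j\min(\beta_j,\varepsilon)$, which can be far larger than $\varepsilon$. Our proof instead splits the features in half repeatedly, and shows that almost nothing is lost at each split.

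Local methods for prescriptive problems were developed in [2], and mean absolute slopes were proposed as feature weights in [3]. For monotone responses, entropy bounds and minimax rates are known in fixed dimension [4, 5], and exact sparsity was studied in [6]. For binary features, the sum $B$ of the weights is the *total influence*. At constant accuracy, Friedgut's theorem [7] bounds the metric entropy by $\exp(O(B^2))\log p$. The Fourier concentration theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [8] improves this to $\exp(O(B\log B))\log p$, the best bound known to us. We obtain $\exp(O(B))\log p$, which has the optimal exponent. This would also follow from the Fourier entropy-influence conjecture [9], which we neither use nor prove.

The closest statistical work is by Biau [10], who studied monotone regression on binary features with total influence at most $B$. He bounded the minimax squared error above by order $B/\sqrt{\log N}$ and below by order $B^2/(\log N)^{3/2}$. Our results differ in that (i) we find the exact order, $B/\log N$; (ii) we treat continuous features and arbitrary weight vectors; (iii) our upper bounds need no monotonicity; and (iv) we include outliers and the regret of the resulting decisions.

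Sec. 2 presents the predictive model and its guarantees. Sec. 3 bounds the regret of the prescriptive policy and proves its optimality. Sec. 4 treats binary features, and Sec. 5 concludes. Proofs are in the supplementary. Throughout, $c$, $C$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

## 2 Weight-Informed Regression

We first consider one action, with regression function $f(\mathbf x)=\mathbb E[y\mid\mathbf x]$.

**Assumption A** *$\mathbf x$ is uniform on $[0,1]^p$, and $y\in[0,1]$.*

**Assumption B** *After $N\ge2$ i.i.d. samples are drawn, an adversary inspects them and replaces at most $\eta N$ of them by arbitrary points of $[0,1]^p\times[0,1]$.*

Assumption A covers all independent features with known marginals, through the randomized quantile transform. For example, a fair binary feature becomes the first binary digit of $x_j$. Define the *weights* of $f$, assumed finite, by
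$$\beta_j(f)=\sup_{0<h<1}\frac1h\int_{x_j\le1-h}|f(\mathbf x+h\mathbf e_j)-f(\mathbf x)|\,d\mathbf x .\tag{1}$$
For Lipschitz $f$ this is $\mathbb E|\partial_jf|$. If $f$ is monotone in $x_j$, it is the absolute value of the average slope. If the features are also binary, it is the absolute value of the population least squares coefficient. For $\boldsymbol\beta\ge0$ and $N>0$, let $\varepsilon_N(\boldsymbol\beta)$ be the unique positive solution of
$$\prod_{j=1}^p\Big(1+\frac{\beta_j}{\varepsilon}\Big)=N\varepsilon^2 .\tag{2}$$

**Theorem 2.1** *There is an absolute constant $C_0\ge1$ such that, for all $p$, $\varepsilon\in(0,1]$ and $H\ge1$, the class*
$$\Big\{f:[0,1]^p\to[0,1]\ :\ \prod_j\big(1+C_0\beta_j(f)/\varepsilon\big)\le H\Big\}$$
*has an $\varepsilon$-net in $L^1$, consisting of $[0,1]$-valued functions, with log-cardinality at most $CH\log^2(2p/\varepsilon)$.*

To turn the nets into a robust predictor we use pairwise tests, following [11, 12]. Set $\ell=\log^2(2pN)$.

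---
**Algorithm 1** Robust prediction with unknown weights.

**Input:** the samples $(\mathbf x_i,y_i)$; a large absolute constant $C_1$.

1. For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $N\varepsilon^2\ge\ell$, take the net of Theorem 2.1 with $H=N\varepsilon^2/\ell$. Its members $g$ are *candidates*, with penalty $\mathrm{pen}(g)=C_1\varepsilon$.
2. For candidates $g,g'$, compute
$$T(g,g')=\frac1N\sum_{i=1}^N\Big(\frac{g(\mathbf x_i)+g'(\mathbf x_i)}2-y_i\Big)\,\mathrm{sign}\big(g(\mathbf x_i)-g'(\mathbf x_i)\big).$$

**Output:** a candidate $\hat f$ minimizing $\mathrm{pen}(g)+\max_{g'}[T(g,g')-\mathrm{pen}(g')]$, or $\hat f=0$ if there is no candidate.

---

**Theorem 2.2** *Under Assumptions A and B, for every $f$,*
$$\mathbb E\|\hat f-f\|_2^2\le\mathbb E\|\hat f-f\|_1\lesssim\varepsilon_{N/\ell}(\boldsymbol\beta(f))+\eta .$$

**Remark 2.1** A fixed number $s$ of unit weights gives the classical rate $N^{-1/(s+2)}$. Weights $\beta_j=j^{-a}$, with $a>1$ fixed and $p\ge\log N$, give the rate $(\log N)^{-a}$. In all cases, taking logarithms in (2) shows that, for $N>1$,
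$$\varepsilon_N(\boldsymbol\beta)\le\max\{N^{-1/4},\ 2\|\boldsymbol\beta\|_1/\log N\}.\tag{3}$$

**Remark 2.2** The factor $\ell$ matters only when few features are relevant. Let $\kappa=\sum_j\beta_j/(\beta_j+\varepsilon_N)$. Doubling $\varepsilon_N$ divides the left side of (2) by at least $e^{\kappa/2}$. Hence $\varepsilon_{N/\ell}\le2\varepsilon_N$ once $\kappa\ge2\log\ell$.

Theorem 2.1 rests on a general fact about product spaces. In this paper, a *random function* has finitely many realizations and is defined on a finite probability space. For an integer $a\ge0$, its distortion under a $2^a$-bit description is
$$d_F(a)=\min_{|\mathcal G|\le2^{2^a}}\mathbb E\min_{g\in\mathcal G}\|F-g\|_2^2 ,$$
where the codebook $\mathcal G$ is nonrandom. Put $\Sigma_\Lambda(F)=\sum_{0\le a<\Lambda}d_F(a)$. If the distortion falls from $1$ to $0$ at about $b$ bits, then $\Sigma_\Lambda(F)$ is about $\min(\log_2b,\Lambda)$.

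**Theorem 2.3** *Let $F$ be a random function on a product probability space $X\times Z$, with $|F|\le1$. Let $F^{\rm row}=F(x,\cdot)$ and $F^{\rm col}=F(\cdot,z)$, where $x$ and $z$ are drawn independently of $F$. For every integer $\Lambda\ge1$,*
$$\Sigma_\Lambda(F)\le\Sigma_\Lambda(F^{\rm row})+\Sigma_\Lambda(F^{\rm col})+C\Lambda^{7/8}.$$

The coefficients on the right equal one and the error is sublinear. This is what allows the inequality to be iterated.

## 3 Optimality of the Prescriptive Policy

Suppose action $m\in[M]$ has regression function $f_m$ and its own $N_m$ samples, satisfying Assumptions A and B with outlier fraction $\eta_m$. A policy chooses action $m$ with probability $\pi_m(\mathbf x)$. Its *regret* is
$$\mathbb E\Big[\sum_m\pi_m(\mathbf x)f_m(\mathbf x)-\min_mf_m(\mathbf x)\Big].$$
We run Algorithm 1 in each group and use the randomized policy of [1].

**Theorem 3.1** *Let $\ell_m=\log^2(2pN_m)$ and $\xi>0$. The policy $\pi_m(\mathbf x)\propto e^{-\xi\hat f_m(\mathbf x)}$ has regret at most*
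$$C\sum_{m=1}^M\big(\varepsilon_{N_m/\ell_m}(\boldsymbol\beta(f_m))+\eta_m\big)+\frac{\log M}\xi .$$

The next result shows that (2) cannot be improved, even for monotone responses.

**Theorem 3.2** *Let $M=2$, $\eta\in[0,1]$, and $\boldsymbol\beta\ge0$ with $\|\boldsymbol\beta\|_2\le1$. There are an adversary and a prior on pairs $(f_1,f_2)$ of nondecreasing functions, with $f_2$ nonrandom and $\mathbb E\boldsymbol\beta(f_m)\le\boldsymbol\beta$ coordinatewise, such that the following holds. Given $N$ samples per action, with Bernoulli outcomes and outlier fraction $\eta$, every policy has Bayes regret at least*
$$c\min\{1,\ \varepsilon_N(\boldsymbol\beta)+\eta\}.$$
*The same bound holds for the $L^1$ Bayes risk of every estimator of $f_1$.*

The function $t\sum_j\log(1+\beta_j/t)-t\log(Nt^2)$ is jointly concave in $(\boldsymbol\beta,t)$, and it is nonnegative exactly when $t\le\varepsilon_N(\boldsymbol\beta)$. Thus $\varepsilon_N$ is concave, as well as nondecreasing. By Jensen's inequality, Theorems 2.2 and 3.1 therefore also hold under any prior, with the mean weights in place of the weights. For two actions and $\xi\ge N$, the upper and lower bounds match, apart from constants and the replacement of $N$ by $N/\ell$.

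## 4 Results on Binary Features

Let $\mathbf x$ be uniform on $\{0,1\}^p$, with no outliers. Then $\beta_j(f)$ is the mean absolute change in $f$ when feature $j$ is flipped. By Theorem 2.2, any $f$ with $\|\boldsymbol\beta(f)\|_1\le B$ is learned to error $\varepsilon$ once $N/\ell\ge C\varepsilon^{-2}e^{CB/\varepsilon}$. This leads to the exact rate for the problem of [10].

**Theorem 4.1** *Let $N\ge C$, $1\le B\le\log N$, and $C\log^2N\le p\le\exp(N^{1/4})$. Over all outcomes in $[0,1]$ whose regression function is nondecreasing and satisfies $\|\boldsymbol\beta(f)\|_1\le B$,*
$$\inf_{\hat f}\sup_f\mathbb E\|\hat f-f\|_2^2\ \asymp\ \inf_{\hat f}\sup_f\mathbb E\|\hat f-f\|_1\ \asymp\ \frac B{\log N}.$$

Rescaling the features does not bring K-NN close to this rate.

**Proposition 4.2** *For every integer $w\ge2$ there is a nondecreasing Boolean $f$ on $w2^w$ features, with $\|\boldsymbol\beta(f)\|_1\le2w$, such that the following holds. Fix any $K$ and any diagonal metric, possibly using knowledge of $f$, and break ties by sample index. On noiseless data, K-NN has mean squared error at least $1/8$ whenever $\log N+2\le2^{w-5}$.*

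## 5 Conclusions

For independent features, the weights alone determine the best guarantee on prediction error and regret, through Eq. (2) and with constants free of the dimension. Attaining it requires more than averaging over neighbors. The results are statistical: Algorithm 1 is not computationally efficient, and it uses the feature marginals. Finding an efficient method with the same guarantee remains open.

# Supplementary

## A Key Concepts

### A.1 Influences

For $g$ on the uniform cube $\{\pm1\}^n$, write $g=\sum_S\hat g(S)x^S$. Let $g^{\le r}$ and $g^{>r}$ be its parts of degree at most $r$ and above $r$. Let $g^J=\mathbb E[g\mid x_J]$. With $x^{\oplus j}$ denoting $x$ with bit $j$ flipped, put
$$D_jg(x)=\tfrac12\big(g(x)-g(x^{\oplus j})\big),\qquad I_j(g)=\mathbb E|D_jg|,\qquad I(g)=\sum_jI_j(g).$$
Averaging out coordinates increases no $I_j$. If $|g|\le1$, then $\sum_S|S|\hat g(S)^2\le I(g)$. We use hypercontractivity in the form $\|g^{\le r}\|_2^2\le3^r\|g\|_{4/3}^2$ [13, Ch. 9]. An unmarked norm is the $L^2$ norm.

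### A.2 Sampling

For $s$ functions bounded by an absolute constant, and $m$ i.i.d. points, Hoeffding's inequality gives
$$\mathbb E\max|\text{empirical mean}-\text{mean}|\lesssim\sqrt{\log(2s)/m}.\tag{4}$$

## B Omitted Theorems and Proofs

### B.1 Sketching the Rows

View $F$ as an element of $L^2(\Omega\times X\times Z)$, where the finite space $\Omega$ carries its randomness. Define three families of functions $G$ on this space:

- $G\in\mathcal T_a$ if $\omega\mapsto G(\omega,\cdot,\cdot)$ takes at most $2^{2^a}$ values;
- $G\in\mathcal R_a$ if $(\omega,x)\mapsto G(\omega,x,\cdot)$ takes at most $2^{2^a}$ values;
- $G\in\mathcal C_a$ if $(\omega,z)\mapsto G(\omega,\cdot,z)$ takes at most $2^{2^a}$ values.

The squared distances from $F$ to these sets are $d_F(a)$, $d_{F^{\rm row}}(a)$ and $d_{F^{\rm col}}(a)$. Each family $\mathcal S_a$ is a finite union of subspaces, and $\mathcal S_a+\mathcal S_a\subseteq\mathcal S_{a+1}$. Hence a best approximation $r\in\mathcal S_a$ to any $u$ exists and satisfies $\langle u-r,r\rangle=0$.

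We always clip the codewords to $[-\|u\|_\infty,\|u\|_\infty]$, and assign the nearest one with a fixed rule for ties. Then $\|r\|_\infty\le\|u\|_\infty$, and $u\in\mathcal T_c$ implies $r\in\mathcal T_c$.

The following lemma uses the familiar idea of identifying a row from a few sampled columns (see, e.g., [14]).

**Lemma B.1.** *For $\delta\in(0,\frac12]$ there is an integer $1\le w\lesssim\log(1/\delta)$ with the following property. Let $\mathcal D$ consist of at most $2^{2^a}$ functions on $Z$ bounded by $2$, and let $|q|\le2$. There is $q'\in\mathcal R_{a+w}$ with $|q'|\le2$ such that*
$$\mathbb E_{\omega,x}\max_{\phi\in\mathcal D}|\langle(q-q')(\omega,x,\cdot),\phi\rangle|\lesssim\delta .$$
*Moreover, $q\in\mathcal T_c$ implies $q'\in\mathcal T_c$, and $q\in\mathcal C_b$ implies $q'\in\mathcal T_{a+b+w}$.*

*Proof.* Draw $m=2^a\lceil\delta^{-2}\rceil$ independent points $z_i\in Z$. Let $\sigma_i(\omega,x)$ be $q(\omega,x,z_i)$ rounded to a multiple of $\delta$. By (4), the points can be fixed so that
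$$\mathbb E_{\omega,x}\max_{\phi\in\mathcal D}\Big|\langle q(\omega,x,\cdot),\phi\rangle-\frac1m\sum_i\sigma_i\phi(z_i)\Big|\lesssim\delta .$$
Let $q'(\omega,x,\cdot)$ be the conditional expectation of the row $q(\omega,x,\cdot)$ given the vector $\sigma$. By Jensen's inequality the same display holds for $q'$, which proves the stated bound.

The vector $\sigma$ takes at most $(6/\delta)^m$ values. Thus $q'\in\mathcal R_{a+w}$ when $2^w\ge\lceil\delta^{-2}\rceil\log_2(6/\delta)$. Finally, $q'(\omega,\cdot,\cdot)$ is determined by the $m$ columns $q(\omega,\cdot,z_i)$. This gives both remaining claims. $\square$

A first consequence, for $|F|\le1$, is
$$d_F(a+b+w)\lesssim d_{F^{\rm row}}(a)+d_{F^{\rm col}}(b)+\delta .\tag{5}$$
Indeed, let $r\in\mathcal R_a$ and $q\in\mathcal C_b$ be best approximations to $F$, and let $\mathcal D$ be the set of rows of $r$. Replace each row of $q'$ by its nearest member of $\mathcal D$, obtaining $g\in\mathcal T_{a+b+w}$. Then
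$$\|q-g\|^2-\|q-r\|^2\le2\langle q-q',r-g\rangle\lesssim\delta ,$$
and the triangle inequality gives (5).

### B.2 Proof of Theorem 2.3

*Proof.* We may assume $\Lambda$ is large. Put $\Delta=\lceil\Lambda^{7/8}\rceil$, $L=\lceil\Lambda/\Delta\rceil$ and $\delta=\Lambda^{-3/8}$, and take $w$ from Lemma B.1. Distortions are at most one, so replacing $\Lambda$ by $L\Delta$ changes each $\Sigma_\Lambda$ by at most $\Delta$. We make this replacement, and note that $\Lambda L^2\delta\lesssim\Lambda^{7/8}$.

We use the energy increment argument of regularity lemmas [15]. Let $|u|\le2$, let $\mathcal S$ be one of the three families, and write $d(a)=\mathrm{dist}(u,\mathcal S_a)^2$. Call $a$ *stable* for $u$ if $d(a)-d(a+w+1)\le\delta^2$. Since $d$ is nonincreasing, $d\le4$, and $\lfloor\Delta/(w+1)\rfloor\ge4/\delta^2$, any $\Delta$ consecutive levels contain a stable one. The best approximation $r$ at a stable level $a$ satisfies
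$$|\langle u-r,g\rangle|\le\delta\|g\|\qquad\text{for all }g\in\mathcal S_{a+w},\tag{6}$$
because $r+\lambda g\in\mathcal S_{a+w+1}$ for every real $\lambda$.

*Step 1: decompose $F$ by description length.* For $1\le i\le L$, choose $c_i\in[(i-1)\Delta,i\Delta)$ stable for $F$ in $\mathcal T$, with best approximation $t_i$. Set $t_0=0$, $t_{L+1}=F$, and $u_i=t_{i+1}-t_i$ for $0\le i\le L$. Then $|u_i|\le2$, and $u_{i'}\in\mathcal T_{c_i+1}$ whenever $i'<i$. Writing $u_i=(F-t_i)-(F-t_{i+1})$ and applying (6),
$$|\langle u_i,g\rangle|\le2\delta\|g\|\qquad\text{for }i\ge1,\ g\in\mathcal T_{c_i+w}.\tag{7}$$
In particular, distinct $u_i$ have inner product $O(\delta)$. For $a\ge i\Delta$ it follows that
$$d_F(a)\le\|F-t_i\|^2=\sum_{j\ge i}\|u_j\|^2+O(L^2\delta).$$
Summing over $a$ gives
$$\Sigma_\Lambda(F)\le\Delta\sum_i(i+1)\|u_i\|^2+O(\Lambda L^2\delta).\tag{8}$$

*Step 2: an orthogonality relation.* For $1\le j\le L$, choose $a_{ij},b_{ij}\in[j\Delta,(j+1)\Delta)$ stable for $u_i$ in $\mathcal R$ and $\mathcal C$, respectively. Let $r_{ij}$ and $q_{ij}$ be the corresponding best approximations. We claim that, for $i\ge1$ and $|q|\le2$,
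$$\langle r_{ij},q\rangle=O(\delta)\quad\text{if }q\in\mathcal T_{c_i+1},\ \text{ or if }q\in\mathcal C_b\text{ with }a_{ij}+b\le c_i .\tag{9}$$
Apply Lemma B.1 with $\mathcal D$ the set of rows of $r_{ij}$. In both cases $q'\in\mathcal R_{a_{ij}+w}\cap\mathcal T_{c_i+w}$. The lemma, (6) and (7) then give, in turn,
$$\langle r_{ij},q\rangle=\langle r_{ij},q'\rangle+O(\delta)=\langle u_i,q'\rangle+O(\delta)=O(\delta).$$
The same claim holds with rows and columns exchanged.

*Step 3: the row distortions of the pieces add.* Fix $j$. For $i'<i$ we have $r_{i'j}\in\mathcal T_{c_i+1}$, so (9) gives $\langle r_{ij},r_{i'j}\rangle=O(\delta)$. Let $a<j\Delta$, and let $g\in\mathcal R_a$ be a best approximation to $F$. By (6), $\langle F,g\rangle=\langle\sum_ir_{ij},g\rangle+O(L\delta)$. Therefore
$$\|g\|^2=2\langle F,g\rangle-\|g\|^2\le\Big\|\sum_ir_{ij}\Big\|^2+O(L\delta)=\sum_i\|r_{ij}\|^2+O(L^2\delta).$$
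Now $d_{F^{\rm row}}(a)=\|F\|^2-\|g\|^2$ and $\|u_i\|^2-\|r_{ij}\|^2=\|u_i-r_{ij}\|^2$. Summing over $a\in[(j-1)\Delta,j\Delta)$ and over $j$,
$$\Sigma_\Lambda(F^{\rm row})\ge\Delta\sum_{i,j}\|u_i-r_{ij}\|^2-O(\Lambda L^2\delta).\tag{10}$$
The same holds for $F^{\rm col}$ and the $q_{ij}$.

*Step 4: rows and columns cannot both be simple.* Suppose $j,l\ge1$ and $j+l=i-3$. Then $a_{ij}+b_{il}\le c_i$, so (9) gives $\langle r_{ij},q_{il}\rangle=O(\delta)$. Expanding $\|u_i-r_{ij}-q_{il}\|^2\ge0$ yields
$$\|u_i-r_{ij}\|^2+\|u_i-q_{il}\|^2\ge\|u_i\|^2-O(\delta).$$
There are $\max(i-4,0)$ such pairs $(j,l)$. Hence (10) and its column version imply
$$\Sigma_\Lambda(F^{\rm row})+\Sigma_\Lambda(F^{\rm col})\ge\Delta\sum_i(i-4)\|u_i\|^2-O(\Lambda L^2\delta).$$
Compare with (8), using $\sum_i\|u_i\|^2\le1+O(L^2\delta)$. $\square$

### B.3 Bounding the Description Length at Constant Accuracy

Call a random function $F$ on $\{\pm1\}^n$ *$k$-regular*, for $k\ge1$, if
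$$|F|\le1,\qquad\mathbb EI(F)\le k,\qquad\mathbb E\sum_S(1+1/k)^{|S|}\hat F(S)^2\le1 .$$
Regularity is preserved by averaging out, renaming or negating coordinates, even in a way that depends on $F$. We induct on $k$ through random splits of the coordinates, a device also used in [8].

**Lemma B.2.** *Let $F$ be $2k$-regular. Choose $V\subseteq[n]$ and $x\in\{\pm1\}^n$ uniformly, and put $F'(z)=F(z_V,x_{V^c})$. Then $F'$ is $k$-regular. For the split $(V^c,V)$, the row and column distortions of $F$ at level $a$, averaged over $V$, are each at most $d_{F'}(a)$.*

*Proof.* The mean influence is halved. Also $\mathbb E_x\hat F'(S)^2=\sum_{T\cap V=S}\hat F(T)^2$ and $\mathbb E_V(1+1/k)^{|T\cap V|}=(1+1/(2k))^{|T|}$. This proves regularity. Given $V$, average each word of an optimal codebook for $F'$ over the coordinates outside $V$. This produces a row codebook and increases no error. Columns are symmetric. $\square$

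The next lemma is Friedgut's argument [7].

**Lemma B.3.** *Let $F$ be $k$-regular, $\delta\in(0,\frac12]$, and $r=\lceil k\log_2(1/\delta)\rceil$. Then $\mathbb E\|F^{>r}\|^2\le\delta$. There is also a set $V=V(F)$ with $|V|\le9^r(k/\delta)^3$ and $\mathbb E\|F-(F^V)^{\le r}\|^2\le3\delta$.*

*Proof.* The first claim follows from $(1+1/k)^k\ge2$. If $I(F)>k/\delta$, which has probability at most $\delta$, take $V=\emptyset$. Otherwise take $V=\{j:I_j(F)\ge\lambda\}$ with $\lambda=9^{-r}(\delta/k)^2$. Hypercontractivity gives
$$\sum_{S\not\subseteq V,\ |S|\le r}\hat F(S)^2\le3^r\sum_{j\notin V}\|D_jF\|_{4/3}^2\le3^r\sum_{j\notin V}I_j(F)^{3/2}\le3^r\sqrt\lambda\,I(F),$$
and the right side has mean at most $\delta$. $\square$

**Lemma B.4.** *If $k\ge2$ is a power of two and $F$ is $k$-regular on $n$ bits, then $d_F(a)\le k^{-2}$ for all $a\ge Ck(\log^2k+\log\log(4n))$.*

*Proof.* Fix $\delta\le1/4$. For a $1$-regular function, Lemma B.3 leaves $\delta^{-O(1)}$ variables and $\exp(O(\log^2(1/\delta)))$ coefficients. Naming the variables and rounding the coefficients gives distortion at most $4\delta$, at a level $a_0\lesssim\log^2(1/\delta)+\log\log(4n)$.

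Put $a_{i+1}=2a_i+w$. By (5), Lemma B.2 and induction, every $2^i$-regular function has distortion at most $4C^i\delta$ at level $a_i\le2^i(a_0+w)$. Take $2^i=k$ and $\delta=k^{-C'}$ with $C'$ large. $\square$

Naming variables costs $\log\log n$ levels, which is too much to pay in every small block. The following lemma reduces $n$ to $n_k=2^{k^2}$, at an additive cost.

**Lemma B.5.** *Let $k$ be a large integer and let $F$ be $k$-regular on $n$ bits. There are a $k$-regular $F^\circ$ on $n_k$ bits and an integer $0\le v\le C\log k+\log_2\log_2(2n)$ such that, for all $a$,*
$$d_F(a+v)\le d_{F^\circ}(a)+Ck^{-2}.$$

*Proof.* Apply Lemma B.3 with $\delta=k^{-6}$. Then $|V|\le n_k$. Rename the variables of $F^V$ by an injection $\iota:V\to[n_k]$, obtaining $G$. Put $F^\circ(x)=G(\sigma_1x_1,\dots,\sigma_{n_k}x_{n_k})$, with independent uniform signs $\sigma_j$.

Take an optimal level-$a$ codebook for $F^\circ$, with words bounded by one, and let $g$ be the assigned word. Given $F$, each value of $g$ corresponds to an event $E$ for $\sigma$. The events with $\mathbb P(E)<k^{-2}2^{-2^a}$ have total probability at most $k^{-2}$. On these, set $J=\emptyset$.

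For any other $E$ we argue as in Chang's lemma [16]. For as long as possible, choose sets $S_1,S_2,\ldots\subseteq\iota(V)$ of size at most $r$, each containing a new element, with $|\mathbb E[\sigma^{S_i}\mid E]|>k^{-2}$. Suppose $t$ sets are chosen, and let $J$ be their union. Unconditionally, the $\sigma^{S_i}$ are independent uniform signs. For a suitable choice of signs, $W=\sum_i\pm\sigma^{S_i}$ therefore satisfies, by Jensen's inequality,
$$e^{tk^{-4}}\le\mathbb E[e^{W/k^2}\mid E]\le e^{tk^{-4}/2}/\mathbb P(E).$$
Hence $|J|\le rt\le k^C2^a$.

In all cases $\|F^\circ-g^J\|^2\le\|F^\circ-g\|^2+2\langle F^\circ,g-g^J\rangle$. On the events just considered, the stopping rule and Cauchy–Schwarz give
$$\mathbb E[\langle F^\circ,g-g^J\rangle\mid F,E]=\sum_{S\not\subseteq J}\hat G(S)\hat g(S)\,\mathbb E[\sigma^S\mid E]\le k^{-2}+\|F^{>r}\|.$$
Thus $\mathbb E\|F^\circ-g^J\|^2\le d_{F^\circ}(a)+Ck^{-2}$.

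Undo the signs and the renaming in $g^J$. The result approximates $F$ with an additional mean squared error of at most $3k^{-6}$. It is specified by $g$ and the triples $(j,\iota^{-1}(j),\sigma_j)$ for $j\in J$. This takes at most $2^ak^C\log_2(2n)$ bits. $\square$

**Theorem B.6.** *Let $f$ be a random function on $\{\pm1\}^n$ with $|f|\le1$ and $\mathbb EI(f)\le B$. Then $d_f(a)\le1/4$ for some $a$ with $2^a\le e^{C(1+B)}\log(2n)$.*

*Proof.* Let $k$ range over large powers of two, and put $\Lambda_k=\lceil k^{1.1}\rceil$. Let $h(k)$ be the supremum of $\Sigma_{\Lambda_k}(F)$ over $k$-regular $F$ on $n_k$ bits.

If $F$ is $2k$-regular on $n_{2k}$ bits, Theorem 2.3 and Lemma B.2 give
$$\Sigma_{\Lambda_{2k}}(F)\le2\Sigma_{\Lambda_{2k}}(F')+Ck^{0.97}.$$
Apply Lemma B.5 to $F'$; here $v\lesssim\log k$. By Lemma B.4, the resulting function has distortion at most $k^{-2}$ at every level $a\ge\Lambda_k$. Hence
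$$\Sigma_{\Lambda_{2k}}(F')\le v+h(k)+C\Lambda_{2k}k^{-2}.$$
We obtain $h(2k)\le2h(k)+Ck^{0.97}$. Since $\sum k^{-0.03}$ converges over powers of two, and $h(k)\le\Lambda_k$ at the initial scale, $h(k)\le Ck$.

Now take the least power of two $k\ge\max(k_1,8B)$, where $k_1$ is a large constant. Let $F=\sum_S\rho^{|S|}\hat f(S)x^S$ with $\rho=(1+1/k)^{-1/2}$. This is an average of translates of $f$, and it is $k$-regular. Moreover,
$$\mathbb E\|f-F\|^2\le(1-\rho)\,\mathbb EI(f)\le\frac B{2k}\le\frac1{16}.$$
Apply Lemma B.5 to $F$. For $a<\Lambda_k$ we have $d_{F^\circ}(a)\le h(k)/(a+1)$, which is at most $1/32$ for some $a\lesssim k$. Then $d_F(a+v)\le1/16$, and so $d_f(a+v)\le1/4$. $\square$

### B.4 Bounding the Description Length at Any Accuracy

**Theorem B.7.** *Let $f:\{\pm1\}^n\to[0,1]$ be a random function with $\mathbb EI(f)\le B$, and let $\gamma\in(0,1]$. There is a set $\mathcal G$ of $[0,1]$-valued functions with*
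$$\mathbb E\min_{g\in\mathcal G}\|f-g\|_1\le\gamma,\qquad\log|\mathcal G|\le e^{C_2(1+B/\gamma)}\log^2(2n/\gamma),$$
*where $C_2$ is an absolute constant.*

*Proof.* We use the tensor power trick. Let $m=\lceil2/\gamma\rceil$. First consider a random $\pm1$-valued function $\varphi$ with $\mathbb EI(\varphi)\le2B$. Let $\Phi$ be the product of $m$ independent copies of $\varphi$ on disjoint sets of variables, so that $\mathbb EI(\Phi)\le2mB$. By (4), least squares over the codebook of Theorem B.6 predicts $\Phi$ with mean squared error at most $1/2$ from
$$N_0\le e^{C(1+mB)}\log(2mn)$$
noiseless random samples.

Let $\mu$ be the conditional mean of $\varphi(x)$, given a fresh random point $x$ and $N_0$ noiseless random samples of $\varphi$. Revealing each factor of $\Phi$ at the sample points can only help. After this, the conditional mean of $\Phi$ is a product of $m$ independent copies of $\mu$. Hence $1-(\mathbb E\mu^2)^m\le1/2$, and
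$$\mathbb E|\varphi(x)-\mu|=1-\mathbb E\mu^2\le1/m .$$
Fix the $N_0$ sample points so that $\mathbb E|\varphi(x)-\mu|\le1/m$ still holds.

For general $f$, put $\varphi_t=2\cdot\mathbf 1\{f>t\}-1$. Then $\int_0^1I(\varphi_t)\,dt=2I(f)$. So for some shift $u\in[0,1]$, the thresholds $t_i=(i+u)/m$, $0\le i<m$, have average expected influence at most $2B$. Apply the above to $\varphi=\varphi_{t_i}$ with $i$ uniformly random.

The function $\bar f=m^{-1}\sum_i\mathbf 1\{f>t_i\}$ is within $1/m$ of $f$. Its values at the $N_0$ points determine the predictor $\mu$ for every threshold. Averaging $(1+\mu)/2$ over the thresholds approximates $f$ within $3/(2m)\le\gamma$ in expected $L^1$ norm. There are at most $(m+1)^{N_0}$ possible outputs. $\square$

### B.5 Proof of Theorem 2.1

*Proof.* Put $\gamma=\varepsilon/5$ and $C_0=10e^{C_2}$. As in [17], regard $f$ as a function of the binary digits of its arguments. By (1), the $l$-th digit of $x_j$ has influence at most $2^{-l}\beta_j$.

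Let $b_j$ be the least nonnegative integer with $2^{-b_j}\beta_j\le\gamma$. The first $b_j$ digits of each $x_j$ define $Q=2^{\sum_jb_j}$ equally likely cells. The remaining digits have total influence at most $\gamma\kappa$, where $\kappa=\sum_j\min(1,\beta_j/\gamma)$. Treating the cases $\beta_j\le\gamma$ and $\beta_j>\gamma$ separately,
$$Qe^{C_2\kappa}\le\prod_j\big(1+2e^{C_2}\beta_j/\gamma\big)\le H .$$
Keep $l_0=1+\lceil\log_2p\rceil$ further digits of each feature and average out the others. Averaging out one digit costs at most its influence in $L^1$, so the total cost is at most $p2^{-l_0}\gamma\le\gamma$.

The resulting function lies in a class $\mathcal F_b$ that depends only on $b=(b_j)$. A member of this class is, on each cell, a $[0,1]$-valued function of $n=pl_0$ bits. Its influence, averaged over the cells, is at most $\gamma C_2^{-1}\log(H/Q)$.

Let $\mathcal P\subseteq\mathcal F_b$ be a finite set with pairwise $L^1$ distances above $4\gamma$. Apply Theorem B.7 to a uniformly random member of $\mathcal P$, restricted to a uniformly random cell. Choosing one word of $\mathcal G$ per cell gives $|\mathcal G|^Q$ functions. By Markov's inequality, at least half of the members of $\mathcal P$ are within $2\gamma$ of one of these, and no two members can share one. Therefore
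$$\log|\mathcal P|\le\log2+Q\log|\mathcal G|\lesssim H\log^2(2p/\varepsilon).$$
A maximal such $\mathcal P$ is a $4\gamma$-net of $\mathcal F_b$. Since $\sum_jb_j\le\log_2H$, there are at most $(p+1)^{\log_2H}$ choices of $b$. The union of their nets is the required $5\gamma$-net. $\square$

### B.6 Proofs of Theorems 2.2 and 3.1

*Proof of Theorem 2.2.* Put $\varepsilon^*=\varepsilon_{N/\ell}(\boldsymbol\beta(f))$. We may assume $C_0\varepsilon^*\le1$. Let $\varepsilon$ be the least dyadic number with $\varepsilon\ge C_0\varepsilon^*$. By (2), $\prod_j(1+C_0\beta_j/\varepsilon)\le N\varepsilon^2/\ell$. So there is a candidate $g^*$ with $\|g^*-f\|_1\le\varepsilon$ and $\mathrm{pen}(g^*)=C_1\varepsilon$.

Let $t(g,g')$ be the mean of $T(g,g')$ on clean data. It is antisymmetric, and equals $\frac12\|g-g'\|_1+\mathbb E[(g'-f)\,\mathrm{sign}(g-g')]$. Hence
$$\tfrac12\|g-g'\|_1-\|g'-f\|_1\le t(g,g')\le\|g-f\|_1 .$$

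The net at scale $\varepsilon'$ has log-cardinality $O(N\varepsilon'^2)$. For $C_1$ large, this gives $\sum_ge^{-N\mathrm{pen}(g)^2/2}\le1$. Outliers change $T$ by at most $2\eta$. By Hoeffding's inequality and a union bound, all pairs therefore satisfy
$$|T(g,g')-t(g,g')|\le\mathrm{pen}(g)+\mathrm{pen}(g')+\zeta,\qquad\text{where }\mathbb E\zeta\lesssim N^{-1/2}+\eta .$$

The criterion of Algorithm 1 is then at most $\varepsilon+2\,\mathrm{pen}(g^*)+\zeta$ at $g^*$. At $\hat f$, taking $g'=g^*$, it is at least $\frac12\|\hat f-g^*\|_1-\varepsilon-2\,\mathrm{pen}(g^*)-\zeta$. Thus
$$\|\hat f-f\|_1\le5\varepsilon+8\,\mathrm{pen}(g^*)+4\zeta .$$
Finally, $N^{-1/2}\le\varepsilon^*$ and $|\hat f-f|\le1$. $\square$

*Proof of Theorem 3.1.* The entropy of $\pi(\mathbf x)$ is at most $\log M$, so $\sum_m\pi_m\hat f_m\le\min_m\hat f_m+(\log M)/\xi$. Replacing each $\hat f_m$ by $f_m$ costs at most $2\sum_m|\hat f_m-f_m|$. Apply Theorem 2.2. $\square$

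### B.7 Proof of Theorem 3.2

*Proof.* We give one prior for each of the two terms; the harder one proves the theorem.

*The prior.* Put $\varepsilon=\varepsilon_N(\boldsymbol\beta)$, $\theta_j=6\beta_j/\varepsilon$, and $\alpha=c_0\min(1,\varepsilon)$ with $c_0$ a small constant. Let $\lambda(\mathbf x)=\sum_j\theta_j(x_j-\frac12)$, and let $\nu$ be the product measure on $[0,1]^p$ with $\nu([\mathbf 0,\mathbf x])=e^{\lambda(\mathbf x)}$. Take a Poisson process $\Pi$ on $\mathbb R\times[0,1]^p$ with intensity $e^{-t}dt\,\nu(d\mathbf z)$, and form the max-stable field [18]
$$W(\mathbf x)=\max\{t:(t,\mathbf z)\in\Pi,\ \mathbf z\le\mathbf x\}.$$
It is nondecreasing, and $W(\mathbf x)-\lambda(\mathbf x)$ is a standard Gumbel variable for each $\mathbf x$. With $[\cdot]$ denoting clipping to $[-\frac14,\frac14]$, set
$$f_1=\tfrac12+[\alpha W],\qquad f_2=\tfrac12+[\alpha(\lambda+\tfrac12)].$$
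By monotonicity, $\mathbb E\beta_j(f_m)\le\alpha\theta_j\le\beta_j$.

*A perturbation that the data do not detect.* Draw a query $\mathbf x$. The region $A=\{t>\lambda(\mathbf x)+1,\ \mathbf z\le\mathbf x\}$ has intensity $1/e$. Add to $\Pi$ one independent point $(t,\mathbf z)$ drawn from the normalized intensity on $A$, obtaining $\Pi^+$ and $f_1^+$. Here $t-\lambda(\mathbf x)-1$ is standard exponential and is independent of $\mathbf z$. At any $\mathbf x'$,
$$(f_1^+-f_1)^2(\mathbf x')\le\alpha^2\mathbf 1\{\mathbf z\le\mathbf x'\}\,(t-W(\mathbf x'))_+^2\le8\alpha^2\mathbf 1\{\mathbf z\le\mathbf x'\}\,e^{(t-W(\mathbf x'))/2}.$$
Given $\mathbf x$ and $\mathbf x'$, the right side has mean
$$C\alpha^2e^{\lambda(\mathbf x\wedge\mathbf x')-\lambda(\mathbf x)}\,e^{(\lambda(\mathbf x)-\lambda(\mathbf x'))/2}=C\alpha^2\exp\Big(-\tfrac12\sum_j\theta_j|x_j-x_j'|\Big).$$
For independent uniform $U,U'$ and $s>0$,
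$$\mathbb Ee^{-s|U-U'|}=\frac{2(s-1+e^{-s})}{s^2}\le\frac1{1+s/3}.$$
The inequality is equivalent to $2e^{-s}(3+s)\le s^2-4s+6$, which follows by differentiating twice. By (2), we conclude that $N\,\mathbb E\|f_1^+-f_1\|^2\lesssim\alpha^2/\varepsilon^2\le c_0^2$.

Let $\tau$ be the total variation distance between the laws of the sample under $f_1$ and $f_1^+$. All Bernoulli means lie in $[\frac14,\frac34]$, so Pinsker's inequality gives $\mathbb E\tau\lesssim c_0$.

*The perturbation changes the best action.* The event $E=\{W(\mathbf x)\le\lambda(\mathbf x),\ \alpha|\lambda(\mathbf x)|\le\frac18\}$ has probability at least $1/4$, because $\mathrm{Var}(\alpha\lambda)\le3c_0^2$. On $E$,
$$f_1(\mathbf x)+\alpha/2\le f_2(\mathbf x)\le f_1^+(\mathbf x)-\alpha/2 .$$
Hence, on $E$, the two expected regrets of any policy at $\mathbf x$ sum to at least $\alpha(1-\tau)/2$.

On $E$ the process $\Pi$ has no point in $A$. Having no point in $A$ is $e$ times as likely as having exactly one. So, given $\mathbf x$, the law of $\Pi^+$ restricted to $E$ is at most $e$ times the law of $\Pi$. It follows that
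$$(1+e)\cdot\text{Bayes regret}\ \ge\ \frac\alpha2\big(\mathbb P(E)-\mathbb E\tau\big)\gtrsim\alpha .$$

*Outliers.* Let $f_1=\frac12\pm\frac\eta4$ with a random sign, and $f_2=\frac12$. Changing each outcome with probability $\eta/4$ suffices to make the outcomes fair coins. By Markov's inequality this exceeds the budget with probability at most $1/4$, and in that case the adversary does nothing. The two sample laws are then within total variation $1/2$, so the Bayes regret is at least $\eta/16$.

Finally, the policy that compares an estimate of $f_1$ with the known $f_2$ has regret at most the $L^1$ error of the estimate. This proves the last claim. $\square$

### B.8 Proof of Theorem 4.1

*Proof.* We have $N/\ell\gtrsim\sqrt N$, so Theorem 2.2 and (3) give the upper bounds.

For the lower bound we use a sparse version of Talagrand's random disjunction [19, 20], with noiseless outcomes. Let $w=\lceil\log_2(4N)\rceil$ and $\pi=B/(100w)\le1/100$. Arrange $w^2$ features in $w$ groups of size $w$. A *term* is a conjunction of one feature from each group. Include each term independently with probability $q=\pi(2/w)^w$, and let $f$ be the disjunction of the included terms. If there are $T$ of them, then $\|\boldsymbol\beta(f)\|_1\le Tw2^{1-w}$, and this bound has mean $B/50$.

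Let $\lambda(\mathbf x)$ be $q$ times the number of possible terms satisfied by a random query $\mathbf x$. Then $\mathbb E\lambda=\pi$ and $\mathbb E\lambda^2=\pi^2(1+1/w)^w\le e\pi^2$. By the Paley–Zygmund and Markov inequalities, $\lambda\in[\pi/2,30\pi]$ with probability at least $1/20$. Consequently the event
$$E=\{\lambda(\mathbf x)\in[\pi/2,30\pi],\ f(\mathbf x)=0,\ Tw2^{1-w}\le B/2\}$$
has probability at least $1/40$.

On $E$, add a uniformly chosen term satisfied by $\mathbf x$, obtaining $f^+$. Both $f$ and $f^+$ belong to the class. Their samples differ with probability at most $N2^{-w}\le1/4$. Since they differ by one at $\mathbf x$, the two mean squared errors of any estimator at $\mathbf x$ sum to at least $3/8$.

Given $\mathbf x$, the law of the enlarged set of terms, restricted to $E$, is at most $1/\lambda(\mathbf x)\le2/\pi$ times the prior. Thus $(1+2/\pi)$ times the maximal risk is at least $3/320$, and the squared risk is $\gtrsim B/\log N$. After clipping the estimator to $[0,1]$, the $L^1$ risk is at least as large. $\square$

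### B.9 Proof of Proposition 4.2

*Proof.* Let $f$ be the tribes function: the disjunction of the conjunctions on $2^w$ disjoint blocks of $w$ features. Each weight is at most $2^{1-w}$, and $\mathrm{Var}f\ge3/16$.

Let $Y(\mathbf z)$ count the blocks on which $\mathbf z$ vanishes. Then
$$\mathrm{Cov}_{\mathbf x}\big(f(\mathbf x),f(\mathbf x\oplus\mathbf z)\big)=\prod_{\text{blocks }S}\big(1-2^{1-w}+2^{-w}\mathbf 1\{\mathbf z_S=0\}\big)-(1-2^{-w})^{2^{w+1}}\le2^{-w}Y(\mathbf z).$$
For a random query $\mathbf x$, the differences $\mathbf z_i=\mathbf x_i\oplus\mathbf x$ are uniform and independent of $\mathbf x$, and they determine the neighbors. Since $\mathbb Ee^{Y(\mathbf z_i)}\le e^2$, we have $\mathbb E\max_iY(\mathbf z_i)\le\log N+2$. Conditioning on the $\mathbf z_i$ and expanding the square, the mean squared error is at least
$$\mathrm{Var}f-2^{1-w}(\log N+2)\ge1/8.\qquad\square$$
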